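\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\stddev}{\operatorname{sd}}
\newcommand{\bern}{\textsf{Bern}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\att}{\mathcal{C}}
\newcommand{\word}{\mathbf{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Random matrices with fixed marginals and correlations:\\
a sharp threshold for computability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that random Hermitian matrices $X_1,\ldots,X_n$, of a common but
unrestricted size, are to be drawn so that a random eigenvalue of each has a
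given distribution $F$ and each pair has a given trace correlation. Assume that
$F$ has finite positive variance, let $\rho^-$ be the Fr\'echet-Hoeffding lower
bound for two variables with distribution $F$, and put $\kappa=(1-\rho^-)/2$.
The Bernoulli construction of Huber and Mari\'c, run with anticommuting matrices,
reproduces every correlation matrix $R$ with weight $\kappa$: it attains
$\kappa R+(1-\kappa)R'$ for some correlation matrix $R'$. We show that $\kappa$
is the exact limit of computation. For $\kappa<c\le1$, with $n$ part of the
input, no algorithm distinguishes attainable targets from targets that cannot be
reproduced with weight $c$. Nor does any computable bound on the matrix size
suffice to reproduce all attainable targets with weight $c$. This gives a
dichotomy. If $F$ is symmetric, every correlation matrix is attainable. For every
other $F$, attainability is undecidable, even when a small fixed error is allowed
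in each entry. The proofs use the theorem $\mathsf{MIP}^*=\mathsf{RE}$.
\end{abstract}

\section{Introduction}

Suppose that we wish to simulate random $N\times N$ Hermitian matrices
$(X_1,\ldots,X_n)$, with the eigenvalue distribution of each matrix and the
correlation of each pair prescribed in advance. Write $\tr$ for the trace divided
by $N$, and $\tau(X)=\mean[\tr X]$. The \emph{marginal} of $X$ is the cumulative
distribution function $F(x)=\tau(\ind(X\le x))$ of a uniformly chosen eigenvalue.
Correlation means
\[
\corr(X,Y)=\frac{\tau(XY)-\tau(X)\tau(Y)}{\stddev(X)\stddev(Y)},
\qquad \stddev(X)^2=\tau(X^2)-\tau(X)^2 .
\]
Every prescribed marginal is assumed to have finite positive variance. A matrix
of such correlations is a Gram matrix of unit vectors, so it belongs to the set
$\Omega_n$ of real nonnegative definite $n\times n$ matrices with unit diagonal.

The case $N=1$ is the classical problem of fixed marginals and correlations.
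Huber and Mari\'c~\cite{hm2015} measured each correlation by its relative
position between the Fr\'echet-Hoeffding bounds, its convexity parameter. They
showed that convexity parameters attained by $\bern(1/2)$ variables are attained
for all marginals, and later identified this set with an affine image of the cut
polytope~\cite{hm2017}. For particular marginals more can be attained. Uniform
marginals allow all of $\Omega_n$ exactly when $n\le9$
\cite{dl2015,www2019,wz2026}, and arcsine marginals exactly when $n\le5$
\cite{dl2015,phillips2026}. It is natural to ask how much is lost by passing
through Bernoulli variables, and whether some other method can recover it.

In this paper we answer that question for a common marginal when the size $N$ is
unrestricted. This is also the problem of coupling large unitarily invariant
random matrices, such as Wishart matrices, with given correlations. For a
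symmetric marginal the Bernoulli reduction loses nothing. For any other marginal
it loses a factor determined by the Fr\'echet-Hoeffding bound, and no algorithm
can improve that factor. We make no claim about $N=1$ or any other fixed $N$.

The closest earlier work concerns matrices with finitely many eigenvalues.
Tsirelson~\cite{tsirelson1987} realized every Gram matrix of unit vectors by
matrices with eigenvalues $\pm1$. In contrast, the Gram matrices of $n\ge5$
projections do not form a closed set~\cite{dpp2019,mr2018}. By the theorem of Ji,
Natarajan, Vidick, Wright and Yuen~\cite{mipre}, these sets cannot be
approximated by an algorithm that takes $n$ as input. Culf and
Mastel~\cite{cm2024} extended such undecidability to large classes of constraint
satisfaction problems with matrix variables. Approximation algorithms for
problems of this type appear in~\cite{cms2024}, and Mousavi and
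Spirig~\cite{ms2025} proposed a quantum unique games conjecture as a route to
approximation thresholds. The results below cover every marginal with finite
positive variance, discrete or not, and locate the threshold without any
conjecture.

\paragraph{Convexity parameters for matrices.}
Let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and let $U$ be uniform on $[0,1]$. For two
variables, matrices offer nothing beyond the bounds of
Fr\'echet~\cite{frechet1951} and Hoeffding~\cite{hoeffding1940}.

\begin{theorem}[Fr\'echet-Hoeffding bound]
\label{THM:fh}
If $X$ and $Y$ have marginals $F$ and $H$ with finite second moments, then
\[
\mean[F^{-1}(U)H^{-1}(1-U)]\le\tau(XY)\le\mean[F^{-1}(U)H^{-1}(U)].
\]
\end{theorem}

To reduce this to the scalar statement, take orthonormal eigenbases $(e_j)$ of
$X$ and $(f_k)$ of $Y$, and select $(j,k)$ with probability
$|\langle e_j,f_k\rangle|^2/N$. The two selected eigenvalues have distributions
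$F$ and $H$, and their product has mean $\tau(XY)$.

Let $\rho^-<0<\rho^+$ be the correlations that correspond to the two bounds. As
in~\cite{hm2015}, the \emph{convexity parameter} of $X$ and $Y$ is the number
$\lambda\in[0,1]$ with $\corr(X,Y)=\lambda\rho^++(1-\lambda)\rho^-$. The next
theorem simply combines the constructions of~\cite{hm2015}
and~\cite{tsirelson1987}. Let $J$ be the matrix of all ones.

\begin{theorem}
\label{THM:construction}
A symmetric matrix $\Lambda=(\lambda_{ij})$ with unit diagonal is attained as a
matrix of convexity parameters for every choice of marginals $F_1,\ldots,F_n$ if
and only if $2\Lambda-J\in\Omega_n$. In that case size $N=2^n$ suffices.
\end{theorem}

\begin{proof}
For $\bern(1/2)$ marginals, $2\Lambda-J$ is the correlation matrix, so the
condition is necessary. Conversely, write $2\lambda_{ij}-1=\langle
u_i,u_j\rangle$ with unit vectors $u_i\in\mathbb{R}^n$. Take pairwise
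anticommuting traceless Hermitian matrices $\gamma_1,\ldots,\gamma_n$ of size
$2^n$ with $\gamma_k^2=I$. Then $B_i=(I+\sum_ku_{ik}\gamma_k)/2$ is a projection,
and
\[
\tr\big(B_iB_j+(I-B_i)(I-B_j)\big)=\lambda_{ij}.
\]
So the matrices $X_i=F_i^{-1}(U)B_i+F_i^{-1}(1-U)(I-B_i)$ have marginals $F_i$
and convexity parameters $\lambda_{ij}$.
\end{proof}

From now on all the marginals equal one distribution $F$.

\begin{definition}
Let $\att_n(F)$ be the set of correlation matrices of $n$-tuples of random
Hermitian matrices, of any common size, whose marginals all equal $F$. Call its
members \emph{attainable}. Put
\[
\kappa=\kappa(F)=\frac{1-\rho^-}{2},\qquad
\rho^-=\corr\big(F^{-1}(U),F^{-1}(1-U)\big).
\]
\end{definition}

\begin{definition}
For $C,R\in\Omega_n$ and $0\le c\le1$, say that $C$ \emph{reproduces $R$ with
weight $c$} if $C=cR+(1-c)R'$ for some $R'\in\Omega_n$. Equivalently,
$C\succeq cR$, that is, $C-cR$ is nonnegative definite.
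\end{definition}

Taking $\Lambda=(J+R)/2$ in Theorem~\ref{THM:construction} gives
\begin{equation}
\label{EQN:kappa}
\kappa R+(1-\kappa)J\in\att_n(F)\qquad\text{for every }R\in\Omega_n .
\end{equation}
Thus every target is reproduced with weight $\kappa$, by explicit matrices of
size $2^n$. Our main result is that any larger weight is beyond computation, even
for targets that can be attained exactly.

\begin{theorem}
\label{THM:main}
Fix $F$ with finite positive variance, and fix $c$ with $\kappa(F)<c\le1$.
\begin{enumerate}
\item[(a)] No algorithm, given $n$ and a rational $R\in\Omega_n$, accepts
whenever $R\in\att_n(F)$ and rejects whenever no member of $\att_n(F)$ reproduces
$R$ with weight $c$.
\item[(b)] There is no computable function $g$ such that, for all $n$, every
$R\in\att_n(F)$ is reproduced with weight $c$ by a tuple with marginals $F$ and
size at most $g(n)$.
\end{enumerate}
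\end{theorem}

For example, exponential marginals have $\rho^-=1-\pi^2/6$, so their threshold is
$\pi^2/12$. For $\bern(p)$ marginals with $p\le1/2$ it is $1/(2(1-p))$. In
general $\kappa=1$ exactly when $F$ is symmetric about its mean. Any asymmetry,
however slight, therefore changes the nature of the problem.

\begin{theorem}
\label{THM:dichotomy}
Let $F$ have finite positive variance. If $F$ is symmetric about its mean, then
$\att_n(F)=\Omega_n$ for all $n$. Otherwise there is $\delta=\delta(F)>0$ such
that no algorithm, given $n$ and a rational $R\in\Omega_n$, accepts whenever
$R\in\att_n(F)$ and rejects whenever $\max_{i,j}|R_{ij}-C_{ij}|>\delta$ for all
$C\in\att_n(F)$.
\end{theorem}

The dichotomy persists when the whole distribution of each matrix is prescribed.
For a Hermitian matrix $X$ of size $N$, let $e_X(u)$ be its
$\lceil Nu\rceil$th smallest eigenvalue.

\begin{corollary}
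\label{COR:ensembles}
Let $F$ have finite positive variance. For each $N$ let $Z_N$ be a unitarily
invariant random Hermitian matrix of size $N$, and assume that
$\mean\int_0^1(e_{Z_N}-F^{-1})^2\,du\to0$. Consider the limits, as $N\to\infty$,
of correlation matrices of $n$-tuples whose members are all distributed as $Z_N$.
These limits form the closure of $\att_n(F)$. If $F$ is symmetric about its mean
they fill $\Omega_n$. Otherwise it is undecidable, given $n$ and a rational $R$,
whether $R$ is such a limit.
\end{corollary}

Complex Wishart matrices with a fixed positive limiting aspect ratio fall in the
second case, since the Marchenko-Pastur law has a nonzero third central moment.

Section~\ref{SEC:proof} proves Theorems~\ref{THM:main} and~\ref{THM:dichotomy},
and Section~\ref{SEC:ensembles} proves Corollary~\ref{COR:ensembles}.

\section{Proof of Theorems~\ref{THM:main} and~\ref{THM:dichotomy}}
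\label{SEC:proof}

An affine change lets us assume that $F$ has mean $0$ and variance $1$. Write
$[q]=\{1,\ldots,q\}$.

We attach to each Turing machine a system of linear equations in the $X_i$. If
the machine halts, the system is almost solved by matrices with marginal $F$. If
it does not, every solution has an almost symmetric eigenvalue distribution. By
Theorem~\ref{THM:fh}, a matrix with a symmetric marginal has correlation at most
$\sqrt\kappa$ with a matrix whose marginal is $F$, and this produces the
threshold.

The device of projecting onto linear forms that are consistent with a smooth
projection game is due to Guruswami, Raghavendra, Saket and Wu~\cite{grsw2016}.
Bri\"et, Regev and Saket~\cite{brs2017} used it to prove sharp NP-hardness
results for Grothendieck problems. In those papers the unknown coefficients are
scalars. Ours are noncommuting matrices controlled only in mean square, and
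Lemmas~\ref{LEM:fourth} and~\ref{LEM:symmetric} deal with this.

\subsection{From machines to projection games}

A \emph{measurement} is a finite family of nonnegative definite matrices with sum
$I$. It is \emph{projective} if its members are projections. A \emph{game} $G$
consists of a rational probability distribution on finitely many question pairs
$(x,y)$, finite answer sets, and a set $D_{xy}$ of winning answer pairs for each
$(x,y)$. Questions and pairs of probability zero are discarded. The
\emph{entangled value} is
\[
\val^*(G)=\sup\ \mean_{x,y}\sum_{(a,b)\in D_{xy}}
\langle\psi,(A_x^a\otimes B_y^b)\psi\rangle ,
\]
where the supremum is over all $N$, unit vectors
$\psi\in\mathbb{C}^N\otimes\mathbb{C}^N$, and measurements $(A_x^a)_a$ and
$(B_y^b)_b$. By Naimark dilation it suffices to use projective measurements. In
the game $G^r$ the players receive $r$ independent question pairs and must win
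them all.

A \emph{projection game} has question pairs $(v,w)\in V\times W$, with $V$ and
$W$ disjoint, nonempty answer sets $L_u$ for $u\in V\cup W$, and maps
$\pi=\pi_{vw}:L_v\to L_w$. The answers $(j,k)$ win if $\pi(j)=k$. We use two
known results.

\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen~\cite{mipre}]
\label{THM:mip}
From a Turing machine $T$ one can compute a game $G_T$, with a common question
set and a common answer set $[\ell]$ for the two players, such that the following
hold.
\begin{enumerate}
\item[(i)] If $T$ halts, there are projective measurements $(P_x^a)_a$ on one
finite-dimensional space such that, for each question pair $(x,y)$, the matrices
$P_x^a$ and $P_y^b$ commute, and $P_x^aP_y^b=0$ for $(a,b)\notin D_{xy}$.
\item[(ii)] If $T$ does not halt, then $\val^*(G_T)\le1/2$.
\end{enumerate}
\end{theorem}

The object in (i) is known as a perfect oracularizable synchronous strategy. By
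the answer reduction of Dong et al.~\cite{dong2024}, in the form used
in~\cite{cm2024}, the number $\ell$ can be taken independent of $T$. We need this
refinement only to obtain the constant $\delta$ in Theorem~\ref{THM:dichotomy}.
We may assume that every $D_{xy}$ is nonempty. Otherwise $T$ does not halt, by
(i), and $G_T$ can be replaced by a fixed game with nonempty winning sets that
satisfies (ii).

\begin{theorem}[Dinur, Steurer and Vidick~\cite{dsv2015}]
\label{THM:dsv}
For all $\varepsilon,\eta>0$ there is an $r$ such that $\val^*(G^r)\le\eta$ for
every projection game $G$ with $\val^*(G)\le1-\varepsilon$.
\end{theorem}

For a projection game put $\Gamma_v(j,j')=\prob(\pi_{vw}(j)=\pi_{vw}(j')\mid v)$.
Call the game \emph{$\eta$-smooth} if
\begin{equation}
\label{EQN:smooth}
\sum_{j'\ne j}\Gamma_v(j,j')^2\le\eta^2\qquad\text{for all }v\in V,\ j\in L_v .
\end{equation}
Also define
\[
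\val_N=\max\ \mean_{v,w}\sum_{j\in L_v}\tr\big(M_v^jM_w^{\pi(j)}\big),
\]
where the maximum is over $N\times N$ matrices $M_u^j\succeq0$ with
$\sum_jM_u^j\preceq I$. Then $\val_N\le\val^*$. Indeed, these families can be
enlarged to measurements, and $\tr(AB)=\langle\psi,(A\otimes
B^{\mathsf T})\psi\rangle$ for $\psi=N^{-1/2}\sum_me_m\otimes e_m$.

The next lemma uses the smoothing construction of Khot~\cite{khot2002}.
Undecidability for smooth games with entanglement is also the subject
of~\cite{cmpt2025}. We include a proof of the form that we need.

\begin{lemma}
\label{LEM:game}
Fix a rational $\eta\in(0,1]$. From a Turing machine $T$ one can compute an
$\eta$-smooth projection game, with $|L_u|$ bounded in terms of $\eta$ and
$\ell$, such that the following hold. If $T$ does not halt, then $\val^*\le\eta$.
If $T$ halts, there are projective measurements $(P_u^j)_{j\in L_u}$ on one
finite-dimensional space with
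\begin{equation}
\label{EQN:consistent}
P_w^k=\sum_{j:\pi_{vw}(j)=k}P_v^j
\qquad\text{for all question pairs }(v,w)\text{ and all }k\in L_w .
\end{equation}
\end{lemma}

\begin{proof}
First form a projection game $G'$. One player receives a question pair $(x,y)$ of
$G_T$ and answers with a member of $D_{xy}$. The other receives $(1,x)$ or
$(2,y)$, with equal probability, and must give the corresponding coordinate of
that answer. If $T$ halts, the measurements $(P_x^aP_y^b)_{(a,b)\in D_{xy}}$,
$(P_x^a)_a$ and $(P_y^b)_b$ satisfy~\eqref{EQN:consistent}.

Suppose that $T$ does not halt, and that a projective strategy for $G'$ loses
with probability $\varepsilon$. Let $A_{xy}^a$ be the first player's projection
for the event that the first coordinate of the answer is $a$. Let $B_x^a$ and
$C_y^b$ be the second player's projections for $(1,x)$ and $(2,y)$. Regard all of
them as acting on the tensor product. Each half of the game is lost with
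conditional probability at most $2\varepsilon$, so
\[
\mean\sum_a\|(A_{xy}^a-B_x^a)\psi\|^2\le4\varepsilon,\qquad
\mean\sum_{(a,b)\notin D_{xy}}\|C_y^bA_{xy}^a\psi\|^2\le2\varepsilon .
\]
Given $x$, let $y'$ be an independent copy of $y$. The first bound gives
$\mean\sum_a\|(A_{xy}^a-A_{xy'}^a)\psi\|^2\le16\varepsilon$. Now play $G_T$ as
follows: the first player draws $y'$ and uses $A_{xy'}$, and the second uses
$C_y$. The probability of losing is
\[
\mean\sum_{(a,b)\notin D_{xy}}\|C_y^bA_{xy'}^a\psi\|^2
\le2(16\varepsilon)+2(2\varepsilon)=36\varepsilon .
\]
This is at least $1/2$, and hence $\val^*(G')\le71/72$.

Take $r$ from Theorem~\ref{THM:dsv} for $1/72$ and $\eta$, and let
$s=\lceil r\ell^r/\eta^2\rceil$. In the final game, draw $s$ independent question
pairs $(v_m,w_m)$ of $G'$ and an independent uniform $r$-element set
$S\subseteq[s]$. Put $v=(v_1,\ldots,v_s)$. The question $w$ consists of $S$, the
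$w_m$ for $m\in S$, and the $v_m$ for $m\notin S$. Answers are $s$-tuples. The
map $\pi_{vw}$ acts as $\pi_{v_mw_m}$ in the positions $m\in S$ and as the
identity in the others.

If $T$ halts, tensor products of the measurements above
satisfy~\eqref{EQN:consistent}. If it does not, fix $S$ and the questions outside
$S$, and ignore the answers outside $S$. Any strategy then becomes a strategy for
$(G')^r$, so $\val^*\le\eta$.

Finally, two answers that differ in position $m$ have the same image only if
$m\in S$. So $\Gamma_v(j,j')\le r/s$ for $j\ne j'$. Every fiber of $\pi_{vw}$ has
at most $\ell^r$ elements, so $\sum_{j'}\Gamma_v(j,j')\le\ell^r$. Together these
give~\eqref{EQN:smooth}.
\end{proof}

\subsection{From games to correlations}

Fix an integer $q\ge2$ and a projection game. There will be one variable for each
pair $(u,\word)$, where $u\in V\cup W$ and $\word=(z_j)_{j\in L_u}\in[q]^{L_u}$.
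Let $n$ be the number of these pairs. A \emph{family} $X=(X_{u,\word})$ consists
of square integrable random Hermitian matrices of a common size. Define
\[
\langle X,Y\rangle=\Big(1-\frac1q\Big)\mean_{v,\word}\,\tau(X_{v,\word}Y_{v,\word})
+\frac1q\,\mean_{w,\word}\,\tau(X_{w,\word}Y_{w,\word}),
\qquad\|X\|^2=\langle X,X\rangle .
\]
Here and below $(v,w)$ has the distribution of the game. Words $\word$ and single
letters $z\in[q]$ are uniform. All of these are drawn independently of the random
matrices.

Call a family $Y$ \emph{linear} if
\[
Y_{u,\word}=\sum_{j\in L_u}A_{u,j}(z_j),\qquad\text{where }\ \mean_zA_{u,j}(z)=0 .
\]
The coefficient $A_{u,j}(z)$ is the average of $Y_{u,\word}$ over the words with
$z_j=z$, so it is determined by $Y$. The \emph{defect} $\Delta(Y)\ge0$ of a
linear family is given by
\[
\Delta(Y)^2=\mean_{v,w,z}\sum_{k\in L_w}
\tau\bigg[\Big(A_{w,k}(z)-\sum_{j:\pi(j)=k}A_{v,j}(z)\Big)^2\bigg].
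\]

Nonrandom families of size $1$ form the space $\mathbb{R}^n$, with a weighted
inner product. In this space let $\Pi_0$ be the orthogonal projection onto the
linear families, and $\Pi$ the orthogonal projection onto the linear families of
defect zero. Both are rational matrices that can be computed from the game. They
act on arbitrary families by forming the same real linear combinations, and there
too they are the orthogonal projections onto the families just named.

If $X$ has marginals $F$ and correlation matrix $C$, then $\|X\|=1$, and
\[
\alpha(C)=\|\Pi X\|^2,\qquad\alpha_0(C)=\|\Pi_0X\|^2,\qquad
\beta(C)=\Delta(\Pi_0X)^2
\]
are linear functions of $C$ with computable rational coefficients. We use the
same coefficients to define them on all symmetric matrices. The coefficient
matrix of $\alpha$ is nonnegative definite, so
\begin{equation}
\label{EQN:monotone}
C\succeq cR\quad\text{implies}\quad\alpha(C)\ge c\,\alpha(R).
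\end{equation}

\begin{lemma}
\label{LEM:complete}
If the game has finite-dimensional projective measurements
satisfying~\eqref{EQN:consistent}, then some $C\in\att_n(F)$ has
$\alpha(C)=\alpha_0(C)=1-1/q$ and $\beta(C)=0$.
\end{lemma}

\begin{proof}
Let $\xi_1,\ldots,\xi_q$ be independent draws from $F$, with average $\bar\xi$,
and set
\[
X_{u,\word}=\sum_{j\in L_u}\xi_{z_j}P_u^j .
\]
Each of these matrices has marginal $F$. The family $X-\bar\xi I$ is linear, with
coefficients $(\xi_z-\bar\xi)P_u^j$, and its defect is zero
by~\eqref{EQN:consistent}. The family $\bar\xi I$ does not depend on $\word$, so
it is orthogonal to every linear family. Hence $\Pi X=\Pi_0X=X-\bar\xi I$, whose
squared norm is $1-\mean[\bar\xi^2]=1-1/q$.
\end{proof}

\subsection{Games of small value force symmetric marginals}

Let $0<\eta\le1$. Call a linear family $Y$ of size $N$ \emph{$\eta$-admissible}
if its game is $\eta$-smooth and
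\[
\val_N\le\eta,\qquad\Delta(Y)\le\eta,\qquad\|Y\|\le1 .
\]
The letters of a word are independent and the coefficients are centered, so the
last condition implies
\begin{equation}
\label{EQN:second}
\mean_{v,z}\sum_j\tau\big(A_{v,j}(z)^2\big)\le2,\qquad
\mean_{w,z}\sum_k\tau\big(A_{w,k}(z)^2\big)\le q .
\end{equation}

We first truncate the coefficients. For $K\ge1$ let $p_v$ be the spectral
projection of $\sum_j\sum_zA_{v,j}(z)^2$ for the interval $[0,K]$, and put
$a_{v,j}(z)=p_vA_{v,j}(z)p_v$. Since $(pAp)^2\preceq pA^2p$ for any projection
$p$, we obtain from~\eqref{EQN:second} and Markov's inequality that
\begin{equation}
\label{EQN:truncated}
\sum_ja_{v,j}(z)^2\preceq KI,\qquad
\mean_{v,z}\sum_j\tau\big(a_{v,j}(z)^2\big)\le2,\qquad
\mean_v\,\tau(I-p_v)\le\frac{2q}K .
\end{equation}
The following estimate plays the role of Lyapunov's condition in the central
limit theorem. It is uniform in $N$ and in the number of answers.

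\begin{lemma}
\label{LEM:fourth}
If $Y$ is $\eta$-admissible, then
\[
m_4:=\mean_{v,z}\sum_j\tau\big(a_{v,j}(z)^4\big)\le4qK^{3/2}\eta^{1/4}.
\]
\end{lemma}

\begin{proof}
In this proof $\mean$ averages over $(v,w,z)$. Abbreviate $A_j=A_{v,j}(z)$,
$a_j=a_{v,j}(z)$ and $B_k=A_{w,k}(z)$. By~\eqref{EQN:truncated},
$\|a_j\|_{\rm op}\le\sqrt K$ and $m_4\le2K$. Put
\[
Q_k=\sum_{j:\pi(j)=k}a_j^3,\qquad\Theta=\mean\sum_k\tau(Q_kB_k).
\]
We show that $\Theta$ is close to $m_4$, and then that it is close to $0$.

Let $V_k$ be the block column, and $D_k$ the block diagonal matrix, formed from
the $a_j$ with $\pi(j)=k$. Both have operator norm at most $\sqrt K$, and
$Q_k=V_k^*D_kV_k$. Therefore $Q_k^2\preceq K^2V_k^*V_k$, and summing gives
\begin{equation}
\label{EQN:Q}
\sum_kQ_k^2\preceq K^3I .
\end{equation}

By~\eqref{EQN:Q} and Cauchy-Schwarz, replacing $B_k$ by $\sum_{\pi(j')=k}A_{j'}$
changes $\Theta$ by at most $K^{3/2}\Delta(Y)\le K^{3/2}\eta$. Since
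$a_j^3=p_va_j^3p_v$, we have $\tau(a_j^3A_{j'})=\tau(a_j^3a_{j'})$. These terms
do not depend on $w$. So after the replacement, averaging over $w$ given $v$
yields
\[
m_4+\mean\sum_j\tau(a_j^3d_j),\qquad
d_j=\sum_{j'\ne j}\Gamma_v(j,j')a_{j'} .
\]
For a unit vector $e$, smoothness and~\eqref{EQN:truncated} give
\[
\|d_je\|\le\eta\Big(\sum_{j'}\|a_{j'}e\|^2\Big)^{1/2}\le\eta\sqrt K .
\]
Thus $|\tau(a_j^3d_j)|\le\eta K\tau(a_j^2)$, and
\begin{equation}
\label{EQN:lower}
|\Theta-m_4|\le K^{3/2}\eta+2K\eta .
\end{equation}

Next let $K'=\eta^{-1/2}$, and let $p'$ be the spectral projection of
$\sum_kB_k^2$ for $[0,K']$. By~\eqref{EQN:second}, $\mean\,\tau(I-p')\le q/K'$.
Split $B_k=B_k(I-p')+B_kp'$. For the first part, cyclicity of the trace,
Cauchy-Schwarz and~\eqref{EQN:Q} give
\begin{equation}
\label{EQN:tail}
\Big|\mean\sum_k\tau\big((I-p')Q_kB_k\big)\Big|
\le\big(K^3\,\mean\,\tau(I-p')\big)^{1/2}q^{1/2}\le qK^{3/2}\eta^{1/4}.
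\end{equation}
For the second part, write
$\tau(a_j^3B_{\pi(j)}p')=\tau(a_j^2\cdot B_{\pi(j)}p'a_j)$. Cauchy-Schwarz gives
\[
\Big|\mean\sum_k\tau(Q_kB_kp')\Big|^2
\le m_4\ \mean\sum_j\tau\big(a_j^2\;p'B_{\pi(j)}^2p'\big).
\]
Fix $z$ and an outcome of the random matrices. Then $M_v^j=a_j^2/K$ depends only
on $(v,j)$, and $M_w^k=p'B_k^2p'/K'$ depends only on $(w,k)$. These matrices are
nonnegative definite, with $\sum_jM_v^j\preceq I$ and $\sum_kM_w^k\preceq I$. The
last expectation is therefore at most $KK'\val_N\le K\eta^{1/2}$. So the second
part has absolute value at most $\sqrt2K\eta^{1/4}$. Combining this
with~\eqref{EQN:lower} and~\eqref{EQN:tail},
\[
m_4\le(3+\sqrt2+q)K^{3/2}\eta^{1/4}\le4qK^{3/2}\eta^{1/4}.\qedhere
\]
\end{proof}

Let $H_Y$ be the marginal of the random matrix $Y_{v,\word}$ when $v$ and $\word$
are also random. If $\|Y\|\le1$, its second moment is at most $2$.

\begin{lemma}
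\label{LEM:symmetric}
Fix $q$. Let $Y_m$ be $\eta_m$-admissible, where $\eta_m\to0$ and the games and
sizes may vary with $m$. If $H_{Y_m}$ converges weakly to $H$, then $H$ is
symmetric about $0$.
\end{lemma}

\begin{proof}
Fix $K\ge1$. For an $\eta$-admissible $Y$, let $H'$ be the marginal of
\[
p_vY_{v,\word}p_v=\sum_ja_{v,j}(z_j),
\]
again with $v$ and $\word$ random. The difference between this matrix and
$Y_{v,\word}$ has rank at most twice that of $I-p_v$. Interlacing of eigenvalues
and~\eqref{EQN:truncated} give
\begin{equation}
\label{EQN:rank}
\sup_x|H_Y(x)-H'(x)|\le4q/K .
\end{equation}

We compare $H'$ with its reflection by Lindeberg's replacement method, whose use
for spectral distributions is familiar from~\cite{chatterjee2006}. For Hermitian
$B,a$ and real $t$, let $h(s)=\tr e^{it(B+sa)}$. By Duhamel's formula, $h'''(s)$
is $(it)^3$ times an average of terms $\tr(U_0aU_1aU_2aU_3)$ with unitary
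$U_0,\ldots,U_3$. H\"older's inequality for traces gives
$|h'''|\le|t|^3\tr|a|^3$. Hence
\[
\big|h(1)-h(-1)-2it\tr(ae^{itB})\big|\le\tfrac13|t|^3\tr|a|^3 .
\]
Reverse the signs of the terms $a=a_{v,j}(z_j)$ one at a time, with $B$ the
current sum of the other terms. This $B$ does not depend on $z_j$, so
$\tr(ae^{itB})$ averages to zero over $z_j$. The characteristic function
$\varphi$ of $H'$ therefore satisfies
\[
|\varphi(t)-\varphi(-t)|
\le\tfrac13|t|^3\,\mean_{v,z}\sum_j\tau\big(|a_{v,j}(z)|^3\big)
\le\tfrac13|t|^3\sqrt{2m_4},
\]
where the last step is Cauchy-Schwarz with~\eqref{EQN:truncated}.

Apply this to $Y_m$. The resulting distributions $H'_m$ have second moments at
most $2$, so a subsequence converges weakly. Its limit is symmetric by
Lemma~\ref{LEM:fourth}, and lies within $4q/K$ of $H$ by~\eqref{EQN:rank}. As $K$
is arbitrary, $H$ is symmetric.
\end{proof}

The Fr\'echet-Hoeffding bound now turns symmetry into the constant $\kappa$.

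\begin{lemma}
\label{LEM:sound}
For every $q\ge2$ there is a rational $\eta\in(0,1]$, depending only on $q$ and
$F$, with the following property. Suppose the game is $\eta$-smooth with
$\val_N\le\eta$, and $C$ is attained by a family of size $N$ with marginals $F$.
Then $\alpha(C)\le\kappa+3/\sqrt q$. If in addition $\beta(C)\le\eta^2$, then
$\alpha_0(C)\le\kappa+3/\sqrt q$.
\end{lemma}

\begin{proof}
Let $X$ attain $C$. Put $Y=\Pi X$ for the first claim and $Y=\Pi_0X$ for the
second. In either case $Y$ is $\eta$-admissible and
$\|Y\|^2=\langle X,Y\rangle$. The questions in $W$ contribute at most $1/\sqrt q$
to this inner product, by Cauchy-Schwarz. Applying Theorem~\ref{THM:fh} to the
rest gives
\begin{equation}
\label{EQN:fh}
\|Y\|^2\le\Big(1-\frac1q\Big)\int_0^1F^{-1}H_Y^{-1}\,du+\frac1{\sqrt q}.
\end{equation}

If no $\eta$ works, there are $\eta_m\to0$ and $\eta_m$-admissible families $Y_m$
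that satisfy~\eqref{EQN:fh} and have $\|Y_m\|^2>\kappa+3/\sqrt q$. Pass to a
subsequence along which $\|Y_m\|\to y$ and $H_{Y_m}$ converges weakly to some
$H$. The functions $H_{Y_m}^{-1}$ converge to $H^{-1}$ almost everywhere and are
bounded in $L^2(0,1)$, so they converge weakly in $L^2$. By Fatou's lemma,
$(1-1/q)\|H^{-1}\|_2^2\le y^2$.

By Lemma~\ref{LEM:symmetric}, $H^{-1}(1-u)=-H^{-1}(u)$ almost everywhere. The
function $(F^{-1}(u)-F^{-1}(1-u))/2$ has squared norm $(1-\rho^-)/2=\kappa$.
Therefore
\[
\int_0^1F^{-1}H^{-1}\,du
=\int_0^1\frac{F^{-1}(u)-F^{-1}(1-u)}2\,H^{-1}(u)\,du
\le\sqrt\kappa\,\|H^{-1}\|_2 .
\]
Passing to the limit in~\eqref{EQN:fh},
\[
y^2\le\sqrt\kappa\,y+\frac1{\sqrt q}\le\frac{\kappa+y^2}2+\frac1{\sqrt q}.
\]
So $y^2\le\kappa+2/\sqrt q$, which contradicts $y^2\ge\kappa+3/\sqrt q$.
\end{proof}

\subsection{Completing the reduction}

The matrix in Lemma~\ref{LEM:complete} depends on measurements that the reduction
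does not know. The next lemma replaces it by a finite list of candidates.

\begin{lemma}
\label{LEM:grid}
Fix $F$. Given $n$ and a rational $\varepsilon\in(0,1)$, one can compute a finite
list of rational matrices in $\Omega_n$ such that every $C\in\att_n(F)$ is within
$\varepsilon$, in every entry, of an attainable member of the list.
\end{lemma}

\begin{proof}
The set $\att_n(F)$ is convex: bring two tuples to a common size by tensoring
with identity matrices, and then choose between them at random. Fix once and for
all a rational $r_0$ with $0<r_0\le|\rho^-|$. Scalar variables with marginal $F$
can have correlation $\pm r_0$ in one pair and be otherwise independent. By
convexity, $\att_n(F)$ contains every symmetric matrix with unit diagonal that is
entrywise within $r_0/n^2$ of $I$.

Put $\theta=\varepsilon/2$. For $C\in\att_n(F)$, convexity now shows that every
symmetric matrix with unit diagonal within $\theta r_0/n^2$ of
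$(1-\theta)C+\theta I$ is attainable. Such a matrix is within $\varepsilon$ of
$C$. So it suffices to list the members of $\Omega_n$ whose entries are multiples
of $1/m$, for an integer $m\ge n^2/(\theta r_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Choose $q$ so large that
\begin{equation}
\label{EQN:q}
c(1-3/q)>\kappa+3/\sqrt q ,
\end{equation}
and take $\eta$ from Lemma~\ref{LEM:sound}. These are fixed constants, so neither
$F$ nor $c$ needs to be computable. Given a Turing machine $T$, compute the game
of Lemma~\ref{LEM:game}, the number $n$, and the functions
$\alpha,\alpha_0,\beta$.

(a) Apply Lemma~\ref{LEM:grid} with $\varepsilon$ so small that entrywise changes
of size $\varepsilon$ alter $\alpha$ by at most $1/q$. Keep the listed matrices
$R$ with $\alpha(R)\ge1-2/q$. If $T$ halts, one of them is attainable, by
Lemma~\ref{LEM:complete}. If $T$ does not halt, every $C\in\att_n(F)$ has
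$\alpha(C)\le\kappa+3/\sqrt q$, by Lemma~\ref{LEM:sound}. By~\eqref{EQN:monotone}
and~\eqref{EQN:q}, no such $C$ reproduces a kept matrix with weight $c$.

Suppose an algorithm as in (a) exists, and run it in parallel on the kept
matrices. If $T$ halts, some run accepts. If not, all the runs reject. This
decides the halting problem, which is impossible.

(b) Suppose that $g$ exists. If $T$ halts, let $R$ be the matrix of
Lemma~\ref{LEM:complete}, and let $C\succeq cR$ be attained with size
$N\le g(n)$. Then $\alpha(C)\ge c(1-1/q)>\kappa+3/\sqrt q$, so $\val_N>\eta$ by
Lemma~\ref{LEM:sound}. If $T$ does not halt, then $\val_N\le\eta$ for all $N$.
Thus $T$ halts if and only if $\val_N>\eta$ for some $N\le g(n)$. For each $N$
this condition is the solvability of a finite system of real polynomial
inequalities with rational coefficients, which is decidable by Tarski's theorem.
Again the halting problem would be decidable.
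\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:dichotomy}]
We have $\kappa=1$ exactly when $F^{-1}(1-U)=-F^{-1}(U)$ almost surely, that is,
when $F$ is symmetric. In that case~\eqref{EQN:kappa} gives $\att_n(F)=\Omega_n$.

Otherwise $\kappa<1$. Choose $q$ and $\eta$ as above with $c=1$, and take $\ell$
in Theorem~\ref{THM:mip} independent of $T$. The sizes $|L_u|$ are then bounded
independently of $T$. The projection $\Pi_0$ acts separately on the variables of
each question $u$. So $\alpha_0$ is an average of functions attached to single
questions, and $\beta$ is an average of functions attached to question pairs. Up
to renaming variables, only finitely many such functions can occur. Hence there
is a constant $b\ge1$, independent of $T$, that bounds the sum of the absolute
values of the coefficients of $\alpha_0$, and likewise of $\beta$. Choose a
rational $\delta$ with
\[
0<\delta\le\min\{1/q,\ \eta^2/2\}/b .
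\]

Apply Lemma~\ref{LEM:grid} with $\varepsilon=\delta$, and keep the matrices $R$
with $\alpha_0(R)\ge1-2/q$ and $\beta(R)\le\eta^2/2$. If $T$ halts, one of them
is attainable, by Lemma~\ref{LEM:complete}. Suppose that $T$ does not halt. An
attainable $C$ within $\delta$ of a kept matrix would have $\alpha_0(C)\ge1-3/q$
and $\beta(C)\le\eta^2$, contrary to Lemma~\ref{LEM:sound} and~\eqref{EQN:q}. So
every kept matrix is farther than $\delta$ from every member of $\att_n(F)$. As
before, an algorithm that separates the two cases would decide whether $T$ halts.
\end{proof}

\section{Proof of Corollary~\ref{COR:ensembles}}
\label{SEC:ensembles}

Changing the eigenvalues of a matrix while keeping its eigenvectors moves it, in
the norm $\tau(X^2)^{1/2}$, by the root mean square of the changes. We use this
in both directions.

Suppose first that each $X_i$ is distributed as $Z_N$. Replace its $k$th smallest
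eigenvalue by $F^{-1}((k-1+U)/N)$, with $U$ independent of the tuple. The new
matrices have marginal exactly $F$. Each has moved by a squared distance
$\mean\int(e_{Z_N}-F^{-1})^2\,du$, which tends to zero. So every limit of
correlation matrices lies in the closure of $\att_n(F)$.

Conversely, let $C$ be attained with size $N_0$. Form the direct sum of
$\lfloor N/N_0\rfloor$ independent copies of the tuple, and pad it with zeros to
obtain a tuple $(X_1,\ldots,X_n)$ of size $N$. Its correlation matrix tends to
$C$. By the law of large numbers, $e_{X_i}\to F^{-1}$ almost everywhere, almost
surely. The second moments also converge, so
$\mean\int(e_{X_i}-F^{-1})^2\,du\to0$. Replace the ordered eigenvalues of each
$X_i$ by those of an independent copy of $Z_N$, and conjugate the whole tuple by
one independent Haar unitary matrix. Each member is now distributed as $Z_N$, and
the correlation matrix still tends to $C$. A diagonal argument extends this to
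the closure of $\att_n(F)$. The remaining claims follow from
Theorem~\ref{THM:dichotomy}. \qed

\section{Conclusions}

For random matrices of unrestricted size with a common marginal, the
Fr\'echet-Hoeffding lower bound determines how well a target correlation matrix
can be matched by computation. The Bernoulli construction reproduces every target
with weight $(1-\rho^-)/2$. This solves the problem for symmetric marginals. For
every other marginal, any larger weight leads to an undecidable problem and to
matrix sizes with no computable bound. Two questions are not settled here:
whether undecidability already occurs for a fixed $n$, and what happens when the
marginals are all symmetric but have different shapes.

\begin{thebibliography}{99}

\bibitem{brs2017}
J.~Bri\"et, O.~Regev and R.~Saket.
Tight hardness of the non-commutative Grothendieck problem.
\emph{Theory of Computing} 13, 2017. arXiv:1412.4413.

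\bibitem{chatterjee2006}
S.~Chatterjee. A generalization of the Lindeberg principle.
\emph{Ann. Probab.} 34:2061--2076, 2006.

\bibitem{cm2024}
E.~Culf and K.~Mastel.
RE-completeness of entangled constraint satisfaction problems.
arXiv:2410.21223, 2024.

\bibitem{cmpt2025}
E.~Culf, K.~Mastel, C.~Paddock and A.~Taller.
The quantum smooth label cover problem is undecidable. Preprint, 2025.

\bibitem{cms2024}
E.~Culf, H.~Mousavi and T.~Spirig.
Approximation algorithms for noncommutative CSPs. In \emph{Proc. FOCS}, 2024.

\bibitem{dl2015}
L.~Devroye and G.~Letac. Copulas with prescribed correlation matrix.
In \emph{S\'eminaire de Probabilit\'es XLVII}, pages 585--601. Springer, 2015.

\bibitem{dsv2015}
I.~Dinur, D.~Steurer and T.~Vidick.
A parallel repetition theorem for entangled projection games.
\emph{Comput. Complexity} 24:201--254, 2015.

\bibitem{dong2024}
Y.~Dong, H.~Fu, A.~Natarajan, M.~Qin, H.~Xu and P.~Yao.
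The computational advantage of $\mathsf{MIP}^*$ vanishes in the presence of
noise. In \emph{Proc. Computational Complexity Conference}, 2024.

\bibitem{dpp2019}
K.~Dykema, V.~I. Paulsen and J.~Prakash.
Non-closure of the set of quantum correlations via graphs.
\emph{Comm. Math. Phys.} 365:1125--1142, 2019.

\bibitem{frechet1951}
M.~Fr\'echet. Sur les tableaux de corr\'elation dont les marges sont donn\'ees.
\emph{Ann. Univ. Lyon Sect. A} 14:53--77, 1951.

\bibitem{grsw2016}
V.~Guruswami, P.~Raghavendra, R.~Saket and Y.~Wu.
Bypassing UGC from some optimal geometric inapproximability results.
\emph{ACM Trans. Algorithms} 12, 2016.

\bibitem{hoeffding1940}
W.~Hoeffding. Ma{\ss}stabinvariante Korrelationstheorie.
\emph{Schr. Math. Inst. Univ. Berlin} 5:179--233, 1940.

\bibitem{hm2015}
M.~Huber and N.~Mari\'c.
Multivariate distributions with fixed marginals and correlations.
\emph{J. Appl. Probab.} 52:602--608, 2015. arXiv:1311.2002.

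\bibitem{hm2017}
M.~Huber and N.~Mari\'c. Bernoulli correlations and cut polytopes.
arXiv:1706.06182, 2017.

\bibitem{mipre}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen.
$\mathsf{MIP}^*=\mathsf{RE}$. arXiv:2001.04383, 2020.

\bibitem{khot2002}
S.~Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs.
In \emph{Proc. FOCS}, 2002.

\bibitem{ms2025}
H.~Mousavi and T.~Spirig. A quantum unique games conjecture.
In \emph{Proc. ITCS}, 2025.

\bibitem{mr2018}
M.~Musat and M.~R{\o}rdam.
Non-closure of quantum correlation matrices and factorizable channels that
require infinite dimensional ancilla. arXiv:1806.10242, 2018.

\bibitem{phillips2026}
C.~Phillips. Two short proofs of incompatibility for correlation matrices.
arXiv:2609.14610, 2026.

\bibitem{tsirelson1987}
B.~S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two
spatially separated domains. \emph{J. Soviet Math.} 36:557--570, 1987.

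\bibitem{www2019}
B.~Wang, R.~Wang and Y.~Wang. Compatible matrices of Spearman's rank correlation.
\emph{Statist. Probab. Lett.} 151:67--72, 2019.

\bibitem{wz2026}
R.~Wang and Z.~Zhang.
The exact dimensional threshold for Spearman rank-correlation compatibility.
arXiv:2609.16278, 2026.

\end{thebibliography}

\end{document}
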